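# A Tilted Parametric Bootstrap for Every Differentially Private Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether one bootstrap procedure can attach valid confidence intervals to every differentially private estimator. We show that it can, provided a vanishing fraction of the records is discarded before the estimator is run. Rejection sampling moves the unknown parameter by a known amount, and we steer it until its distribution is known. In exponential families the resulting bootstrap is accurate in total variation to any polynomial order. The bound is non-asymptotic, holds uniformly over all estimators, and needs no additional privacy budget. The estimator need not have a rate or a limit law, and privacy noise may dominate sampling noise. As a consequence, we obtain private intervals of Cramér–Rao length in dimension $d=o(n/\log^8 n)$. We extend the method to smooth parametric models and to linear regression with no model for covariates or errors. We also show that post-processing alone cannot match it.

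## 1 Introduction

A private estimate is of limited scientific use without a statement of its uncertainty.

Ferrando, Wang and Sheldon (2022) proposed the parametric bootstrap as a general way to supply one: fit a model privately, simulate from the fit, and rerun the private estimator. The recipe can be *run* with any estimator, but it is not *valid* for every estimator. Their consistency theorem requires asymptotic equivariance, which they verify for two estimators in a regime where privacy noise vanishes to first order. Private estimators clamp, round, threshold and select, and each of these operations can break equivariance. Later methods either impose regularity conditions of their own or search over the nuisance parameters and become conservative (Section 6).

We remove the conditions on the estimator. Our starting point is that rejection sampling turns records from $P_\theta$ into records from $P_{\theta+u}$, for a shift $u$ of our choosing and without knowledge of $\theta$. We choose $u$ by a short private feedback loop, in which the hidden value $\theta+u$ follows a Markov chain whose transitions do not involve $\theta$. Once the chain has mixed, $\theta+u$ is a draw from a known distribution. Whatever estimator is then applied to the thinned records, we can simulate its error. Subtracting $u$ gives an estimate of $\theta$ with that same error.

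We first describe the algorithm and its intervals. We then prove the main theorem, whose key step is that the privacy noise makes the chain contract at a dimension-free rate. Finally we treat high-dimensional exponential families, smooth parametric models, linear regression and posterior sampling.

The method has two limitations. It must be applied before the estimator is run, so it cannot repair an existing release; Section 7 shows that this is unavoidable. Also, our constants and logarithmic factors are not optimized, and we make no claim about performance in small samples.

## 2 Background

Two data sets of equal size are *neighbors* if they differ in one record. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and TV for total variation distance.

**Definition 1** (Differential privacy; Dwork and Roth, 2014). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$ for all neighbors $X,X'$ and events $O$. It is $\epsilon$-DP if $\delta=0$.

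An exponential family has densities $p_\theta(x)=\exp(\theta\cdot T(x)-\Psi(\theta))$ relative to a base measure. The mean and covariance of $T$ are $\mu=\nabla\Psi$ and $\Sigma=\nabla^2\Psi$.

**Definition 2** (Regular family). Let $\kappa\ge1$. The family is *$\kappa$-regular* on a compact convex set $\Theta\subset\mathbb R^d$ if $\operatorname{diam}\Theta\le\kappa\sqrt d$, and every point within distance 2 of $\Theta$ is interior to the natural parameter space and satisfies
$$\kappa^{-1}I\preceq\Sigma\preceq\kappa I.\tag{1}$$

After rescaling, every minimal family is regular on each compact convex subset of the interior of its parameter space. For products of a fixed family, and for centered Gaussian graphical models with spectrum bounded above and below, $\kappa$ does not grow with $d$. Unless stated otherwise, constants $C,c$, with or without subscripts, depend only on $\kappa$.

Our one privacy primitive is a form of sufficient statistic perturbation (SSP). It has a batch size $m$ and a confidence parameter $L$. Put
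$$\epsilon_*=\min(\epsilon,1),\qquad \epsilon_0=\epsilon_*/(20\kappa^3),\qquad R=3\kappa^2\sqrt d\,L.$$

**Definition 3** (Noisy mean). Let $\operatorname{clip}_R$ be projection onto the centered ball of radius $R$, and set
$$S(z_{1:m};t)=\frac1m\sum_{i=1}^m\operatorname{clip}_R\big(T(z_i)-\mu(t)\big)+\xi .$$
If $\delta=0$, the noise $\xi$ has density proportional to $e^{-|\xi|/\nu}$ with $\nu=2R/(m\epsilon_0)$. If $0<\delta<1$, it is $\mathcal N(0,\nu^2I)$ with $\nu=2R\sqrt{2\log(2/\delta)}/(m\epsilon_0)$.

The clipped mean has sensitivity $2R/m$, so $S$ is $(\epsilon_0,\delta)$-DP. For $\delta=0$ this is the triangle inequality, and for $\delta>0$ it is Theorem A.1 of Dwork and Roth (2014). Up to powers of $L$, the error of $S$ is
$$\rho_m=\sqrt{\frac dm}+\frac{D\sqrt d}{m\epsilon_*},\qquad D=\begin{cases}d,&\delta=0,\\ \sqrt{d\log(2/\delta)},&\delta>0.\end{cases}$$

## 3 Tilted Parametric Bootstrap

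The records $x_1,\dots,x_n$ are i.i.d. from $P_\theta$ with $\theta\in\Theta$. We are given a randomized algorithm $\mathcal A$ that takes $N$ records, and we use it only as a black box.

Choose $m$, $L$ and a radius $r$ such that
$$2\le m\le N,\qquad L\ge10\log N,\qquad C_1L^2\rho_m\le r\le c_1/L,\tag{2}$$
where $C_1$ and $c_1$ are fixed in Appendix B. Set
$$\eta=1/\kappa,\qquad K=1+\lceil2\kappa^2L\rceil,\qquad \gamma=6\kappa rL.$$

The procedure starts from a rough estimate $\bar\theta$, the *anchor*, on which $\mathcal A$ is allowed to depend. Let $\mathbb B$ be the closed ball of radius $r$ around $\bar\theta$, and let $\Pi$ be projection onto $\mathbb B$.

The subroutine $\mathrm{Thin}_M(u)$ reads a fresh block of $\lceil(1+6\gamma)M\rceil$ records. It keeps each record $x$ independently with probability
$$\min\big\{1,\ \exp\big(u\cdot(T(x)-\mu(\bar\theta))-\gamma\big)\big\}.$$
It returns the first $M$ kept records in uniformly random order, padding with a fixed dummy record if there are too few. Since $p_\theta e^{u\cdot T}\propto p_{\theta+u}$, its output is essentially a sample from $P_{\theta+u}$.

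**Algorithm 1** (Tilted parametric bootstrap).

1. *Anchor.* For a fixed $\theta_0\in\Theta$, let $\bar\theta$ maximize $t\cdot\big(\mu(\theta_0)+S(x_{1:m};\theta_0)\big)-\Psi(t)$ over $t\in\Theta$.
2. *Steer.* Start at $u=0$. Repeat $K$ times: $z\leftarrow\mathrm{Thin}_m(u)$, then $u\leftarrow u-\eta S(z;\bar\theta)$.
3. *Estimate.* Let $Y=\mathcal A(\mathrm{Thin}_N(u))$.
4. *Simulate.* For $b=1,\dots,B$:
   - Start at $\phi=\bar\theta$. Repeat $K$ times: draw $z\sim P_\phi^m$, then $\phi\leftarrow\Pi\big(\phi-\eta S(z;\bar\theta)\big)$.
   - Set $\phi^{*b}=\phi$ and $Y^{*b}=\mathcal A(z)$ for a new sample $z\sim P_\phi^N$.
5. Return $\bar\theta$, $u$, $Y$ and the pairs $(\phi^{*b},Y^{*b})$.

**Claim 1.** *If $\mathcal A$ is $(\epsilon,\delta)$-DP for each value of the anchor, then Algorithm 1 is $(\epsilon,\delta)$-DP.*

The algorithm reads $n\le N(1+CrL+CLm/N)$ records. Our *default tuning* is $m=\lceil N/L^2\rceil$ and $r=C_1L^2\rho_m$. Since then $\rho_m\le L^2\rho_N$, it gives
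$$n/N\le1+C/L+CL^5\rho_N.\tag{3}$$
Hence, if $L^5\rho_N\to0$, condition (2) eventually holds and $\mathcal A$ receives all but a vanishing fraction of the data.

### 3.1 Confidence Intervals and Bias Correction

Suppose $\mathcal A$ estimates $\tau=w\cdot\theta$ for a unit vector $w$, so that the other $d-1$ directions are nuisance parameters. Define
$$\hat\tau=Y-w\cdot u,\qquad e^{*b}=Y^{*b}-w\cdot\phi^{*b}.$$
For an integer $1\le j\le(B+1)/2$ and $\alpha=2j/(B+1)$, the pivotal interval is
$$\hat I=\big[\hat\tau-e^*_{(B+1-j)},\ \hat\tau-e^*_{(j)}\big],\tag{4}$$
where $e^*_{(1)}\le\dots\le e^*_{(B)}$ are the ordered errors. A 95% interval needs only $B=39$ replicates, whatever the dimension.

The replicates reproduce any bias of $\mathcal A$, including bias from clamping, so (4) already accounts for it. For a corrected point estimate, subtract the median of the $e^{*b}$ from $\hat\tau$.

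### 3.2 Significance and Connection to the Ordinary Bootstrap

The ordinary bootstrap compares the error of $\mathcal A$ at $\theta$ with its error at a nearby point $\hat\theta$. The two agree only if $\mathcal A$ behaves alike at both points, which is why equivariance is needed (Beran, 1997).

Algorithm 1 compares the error at $\theta+u$ with the error at $\phi^*$, because
$$\hat\tau-\tau=Y-w\cdot(\theta+u).$$
These two random points have almost the same distribution, so the behavior of $\mathcal A$ plays no role.

## 4 Bootstrap Theory

Let $Q_{\bar\theta}$ be the law of one simulated pair $(\phi^*,Y^*)$ given the anchor. All proofs are in the appendices.

### 4.1 Consistency in total variation

**Theorem 1.** *Suppose the family is $\kappa$-regular and (2) holds. For every $\theta\in\Theta$,
$$\mathbb P_\theta(|\bar\theta-\theta|>r)\le Ce^{-L/2}.$$
On the event $|\bar\theta-\theta|\le r$, for every algorithm $\mathcal A$ with any output space,*
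$$\mathrm{TV}\Big(\mathrm{Law}_\theta\big((\theta+u,\,Y)\mid\bar\theta\big),\ Q_{\bar\theta}\Big)\le Ce^{-L/2}.\tag{5}$$

Taking $L$ to be a large multiple of $\log N$ gives any polynomial accuracy. The overhead in (3) then vanishes provided, up to logarithmic factors, $d\ll N\epsilon_*$ for $\delta>0$ or $d^{3/2}\ll N\epsilon_*$ for $\delta=0$. These are the ranges in which the error $\rho_N$ of SSP itself tends to zero. For fixed $d$, $\epsilon$ and $\delta$, one may take $L=N^{1/11}$, and the bound (5) is then smaller than every power of $1/N$.

### 4.2 Confidence interval coverage and length

**Corollary 1.** *Under the conditions of Theorem 1, the following hold for every real-valued $\mathcal A$, every $B$ and every $\theta\in\Theta$.*

*(a) $\mathbb P_\theta(\tau\in\hat I)\ge1-\alpha-Ce^{-L/2}$. If $e^*$ has no atoms given the anchor, then*
$$\big|\mathbb P_\theta(\tau\in\hat I)-(1-\alpha)\big|\le Ce^{-L/2}.$$

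*(b) Suppose that for every anchor and every $t$ within $2r$ of $\theta$, each of the events $\mathcal A-w\cdot t>\lambda$ and $\mathcal A-w\cdot t<-\lambda$ has probability at most $\beta<\alpha/2$ under $P_t^N$. Then*
$$\mathbb P_\theta\big(\operatorname{length}(\hat I)>2\lambda\big)\le2e^{-2B(\alpha/2-\beta)^2}+Ce^{-L/2}.$$

Atoms can be removed by adding arbitrarily small continuous noise to $\mathcal A$. Part (b) says that the interval inherits the local accuracy of $\mathcal A$ with no loss in the constant. A poor estimator gives a long interval, but still a valid one.

### 4.3 Credible sets

Theorem 1 says that the thinned data follow a Bayesian model with a known prior, the law $\pi_{\bar\theta}$ of $\phi^*$. Coverage on average over that prior therefore becomes coverage at each $\theta$.

**Corollary 2.** *Under the conditions of Theorem 1, let $\mathcal A$ have any output space. Let $\mathcal C$ be a set-valued rule, possibly depending on the anchor, with $Q_{\bar\theta}(w\cdot\phi^*\in\mathcal C(Y^*))\ge1-\alpha$ for every anchor. Then $\mathcal C(Y)-w\cdot u$ covers $\tau$ with probability at least $1-\alpha-Ce^{-L/2}$ at every $\theta\in\Theta$. The law of its size is within $Ce^{-L/2}$ in TV of the law of the size of $\mathcal C(Y^*)$.*

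Every credible set for $\pi_{\bar\theta}$ qualifies, with no appeal to posterior normality. So does every post-processing of $\mathcal A$ that has valid frequentist coverage throughout $\mathbb B$. The best qualifying rule is therefore at least as short under $Q_{\bar\theta}$ as any such post-processing.

## 5 Applications

We consider (i) exponential families of growing dimension, (ii) smooth parametric models, (iii) linear regression, and (iv) posterior sampling.

**High-dimensional exponential families.** Because the bootstrap removes bias, a linear estimator is enough for efficiency. Let $v=\Sigma(\bar\theta)^{-1}w$ and $R'=3\kappa^2L$, and take the $\epsilon$-DP estimator
$$\mathcal A(z)=w\cdot\bar\theta+\frac1N\sum_{i=1}^N\operatorname{clip}_{R'}\big(v\cdot(T(z_i)-\mu(\bar\theta))\big)+\mathrm{Lap}\Big(\frac{2R'}{N\epsilon}\Big).\tag{6}$$

**Theorem 2.** *Fix $\kappa$, $\epsilon$, $\alpha\in(0,1)$ and $a\ge5$. Consider any sequence of $\kappa$-regular families with $d=o(N/\log^8N)$. Run Algorithm 1 with (6), $\delta=N^{-a}$, $L=2a\log N$, the default tuning, and $B\to\infty$ with $2j/(B+1)=\alpha$. Then $n/N\to1$, and uniformly over $\theta\in\Theta$ and unit vectors $w$,*
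$$\mathbb P_\theta(\tau\in\hat I)=1-\alpha+O(n^{-a}),$$
$$\operatorname{length}(\hat I)=(1+o_P(1))\,2z_{\alpha/2}\sqrt{w^\top\Sigma(\theta)^{-1}w/n}.$$

Here $z_{\alpha/2}$ is the upper normal quantile, so the length is that of a non-private interval with Cramér–Rao variance. For comparison, the classical normal approximation for the non-private maximum likelihood estimator assumes $d^2=o(n)$ (Portnoy, 1988).

**Smooth parametric models.** Now fix $d$ and a compact set $\Theta$, and take $\delta=0$ and $\epsilon\le1$. Assume that, for parameters in a neighborhood of $\Theta$, the densities are positive and $\log p_\theta(x)$ is twice continuously differentiable in $\theta$, with both derivatives bounded by $G(x)$. Assume that $\sup_{\theta\in\Theta}\mathbb E_\theta e^{sG}<\infty$ for some $s>0$, and that the Fisher information is uniformly positive definite on $\Theta$.

Given an anchor, we run Steps 2–4 in the *tangent exponential family*
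$$\tilde p_\phi\propto p_{\bar\theta}\exp\big((\phi-\bar\theta)\cdot\nabla\log p_{\bar\theta}\big),$$
except that each simulated input to $\mathcal A$ is drawn from the true model $P_\phi$. After a fixed rescaling of the parameter, these families satisfy (1) within distance 2 of $\bar\theta$, with a common $\kappa$ (Appendix D).

**Theorem 3.** *Suppose (2) holds. Let $\bar\theta\in\Theta$ be an $\epsilon$-DP estimate from the first $m$ records, with $\mathbb P_\theta(|\bar\theta-\theta|>r)\le\beta$. For every $\epsilon$-DP algorithm $\mathcal A$, the procedure is $\epsilon$-DP, and the expected TV distance in (5) is at most*
$$\beta+Ce^{-L/2}+Cr^2\min(\sqrt n,\,n\epsilon),$$
*where $C$ depends only on the model. Corollaries 1 and 2 hold with this error term.*

Write $s_N=N^{-1/2}+(N\epsilon)^{-1}$. With $L=10\log N$ and the default tuning, the bound is $\beta+O(s_N\log^8N)$. It therefore covers privacy budgets down to nearly $1/N$. For identifiable models, private hypothesis selection over a grid supplies a suitable anchor (Bun et al., 2019). Since the parametrization is now arbitrary, the target may be any function that serves as one coordinate of a smooth parametrization.

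**Linear regression.** We can also drop the parametric model. Let the records have an arbitrary law $P$ on $[-1,1]^p$. Let the target be $\tau(P)=f(\mathbb E_P\psi)$, where $\psi$ is a Lipschitz vector of statistics and $f$ is twice continuously differentiable near $\mathbb E_P\psi$. A least squares coefficient has this form whenever the second-moment matrix of the covariates is invertible. No linearity or homoskedasticity is assumed.

Fix a grid of mesh $\Delta$ in the cube. Let $\mathcal R$ round a record to the grid with probability $1-\Delta$, and otherwise replace it by a uniform grid point. The rounded records follow a multinomial exponential family, and we run Algorithm 1 on them with $\delta=0$, $L=10\log N$ and the default tuning. Write $\tau(\phi)=f(\mathbb E_\phi\psi)$.

To correct for rounding, set aside $\lceil\sqrt\Delta N\rceil$ further records. On these, use the Laplace mechanism with budget $\epsilon/2$ each to release the mean $\hat M$ of $\psi$ and the mean $\hat M'$ of $\psi'(x)=\mathbb E\psi(\mathcal Rx)-\psi(x)$. Form the interval (4) from
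$$\hat\tau=Y-\big[\tau(\bar\theta+u)-\tau(\bar\theta)\big]-\big[f(\hat M+\hat M')-f(\hat M)\big]+U,$$
$$e^{*b}=Y^{*b}-\tau(\phi^{*b})+U^b.$$
Here $U,U^1,\dots,U^B$ are independent and uniform on $[-\Delta^{1/4}s_N,\Delta^{1/4}s_N]$, and $f$ is set to zero where it is undefined.

**Theorem 4.** *Let $\epsilon=\epsilon_N\le1$ satisfy $s_N\log^8N\to0$. There is a sequence $\Delta_N\to0$ such that, for every such $P$ and every sequence of $\epsilon$-DP algorithms $\mathcal A$, the procedure is $\epsilon$-DP, reads $(1+o(1))N$ records, and satisfies*
$$\mathbb P_P(\tau(P)\in\hat I)\to1-\alpha.$$
*Up to an added term of size $o(s_N)$, each $e^{*b}$ is the error of $\mathcal A$ on $N$ records from a distribution at Wasserstein distance $o_P(1)$ from $P$.*

The hybrid bootstrap of Ferrando et al. (2022) is built for SSP with errors independent of the covariates. Theorem 4 applies to any $\epsilon$-DP regression routine.

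**One posterior sample.** Ferrando et al. (2022) expected their bootstrap to be consistent for a privately released posterior sample, but gave no proof. For the tilted bootstrap, Theorems 1 and 3 cover every such mechanism, whatever its prior or temperature. They make no statement about the untilted procedure.

## 6 Related Work

Wang, Chang and Awan (2025) repair clamping bias in the private parametric bootstrap by indirect inference, assuming identifiability, smoothness and a root-$n$ limit for the released statistic. Asiaee and Pal (2026) analyze noisy sufficient statistics, and Chen, Cho and Awan (2026) analyze the exponential mechanism.

Two earlier methods treat the estimator as a black box. Awan and Wang (2023) obtain finite-sample coverage by inverting simulated tests. Their method applies to existing releases, but it searches over the parameter space and is conservative. Shoham et al. (2025) use subsampling, which handles more general nonparametric targets than Theorem 4. They require a limit law, a known rate and asymptotically negligible privacy noise, and they spend privacy budget on the replicates. Other private resampling methods also rely on the asymptotic behavior of the statistic (Chadha et al., 2024; Pandey et al., 2026).

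Without privacy, higher-order bias correction gives efficient estimation well beyond $d^2=o(n)$ (Koltchinskii and Li, 2023). Theorem 2 reaches nearly linear dimension under privacy, with coverage error of arbitrary polynomial order.

Several of our ingredients are known:

- Producing equivariance by averaging over a group is the idea of the Hunt–Stein theorem, and the rank argument behind (4) is that of Monte Carlo tests (Lehmann and Romano, 2005).
- Subsampling to shift a natural parameter, then undoing the shift, underlies local case-control sampling (Fithian and Hastie, 2014).
- Huber (2017) constructs a Bernoulli estimator whose relative error has a known law.
- The update in Step 2 is private stochastic gradient descent on disjoint batches (Song et al., 2013).
- Deriving mixing and variance bounds from Lipschitz contraction follows Ollivier (2009).

To our knowledge, steering the unknown parameter to a known law, and the resulting guarantees for arbitrary estimators, are new.

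## 7 Examples

We compare the methods analytically in the model $\mathcal N(\theta,I_2)$, with $\Theta=[-1,1]^2$, target $\theta_1$, $\epsilon=1$ and $\delta=0$. Use $L=10\log N$ and the default tuning. Let $M=n-N=o(N)$ be the number of extra records that Algorithm 1 reads, and put $h=(N/M)^{1/4}/\sqrt N$, so that $h\sqrt N\to\infty$.

Let $\tilde\theta$ be the mean of $N$ records clamped to $[-\log N,\log N]^2$, plus Laplace noise of scale $4\log N/N$ in each coordinate.

**Failure of the ordinary bootstrap.** Round $\tilde\theta$ to the grid $h\mathbb Z^2$. Data simulated at a grid point return that same point with probability tending to one. For fixed $B$, the ordinary pivotal and percentile intervals therefore collapse to a grid point, and their coverage tends to zero when $\theta_1$ is off the grid. Corollary 1 applies to this estimator as to any other.

**Limits of post-processing.** Let $\mathcal A=\tilde\theta_1+h\,\mathbf 1\{|\tilde\theta_2|\le h\}$, and fix $\alpha<1/2$.

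**Proposition 1.** *Consider any interval computed from $\mathcal A(x_{1:N})$ and $M$ further unprotected records, with coverage at least $1-\alpha-o(1)$ uniformly on $\Theta$. At $\theta=(h,2h)$, its length is at least $h\gg N^{-1/2}$ with probability at least $1-2\alpha-o(1)$.*

*In contrast, the interval (4) built on the same $\mathcal A$, with $B\to\infty$, has length $(2z_{\alpha/2}+o_P(1))/\sqrt N$ uniformly on $\Theta$.*

So no amount of computation after the release can replace the change to the estimator's input.

## 8 Conclusion

The validity of a private bootstrap need not be established one estimator at a time. A small amount of rejection sampling makes the error of every estimator simulable, while preserving its privacy guarantee and its local accuracy. Two questions remain open: how few records need to be discarded in practice, and whether non-smooth nonparametric targets can be handled in the same way.

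## A Proof of Claim 1

Fix $\bar\theta$ and $u$. Run $\mathrm{Thin}_M(u)$ on two neighboring blocks, using the same uniform variables for the decisions to keep. The two lists of kept records differ by at most one replacement, insertion or deletion.

Extend both lists by dummy records. An insertion displaces at most one of the first $M$ entries, so the two returned multisets differ by at most one replacement. Their uniformly random orderings can therefore be coupled so that the outputs are equal or neighbors. Averaging the privacy inequality over this coupling shows that thinning followed by an $(\epsilon,\delta)$-DP algorithm is $(\epsilon,\delta)$-DP.

Each record lies in one predetermined block. Changing it does not affect the outputs of earlier blocks. Given those outputs, the output of its own block is $(\epsilon,\delta)$-DP. Everything later depends on the record only through that output. ∎

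## B Proofs for Bootstrap Theory

Write $\rho=\rho_m$ and $\bar\mu=\mu(\bar\theta)$. We will take $C_1\ge1$ and $c_1\le1/(36\kappa)$. Then (2) implies
$$d/m\le c_1^2/L^6,\qquad d,L\le m,\qquad m^{-1/2}\le r\le1,\qquad\gamma\le1/6.\tag{7}$$

### B.1 Tails and thinning

**Lemma 1.** *Suppose (1) holds within distance 1 of $\phi$, and $|\mu(\phi)-\mu(t)|\le\kappa^2\sqrt d$. Under $P_\phi$, let $W=T-\mu(\phi)$.*

*(a) For unit $v$, $\Pr(v\cdot W>s)\le e^{\kappa/2-s}$. In particular $\mathbb E(v\cdot W)^4\le C$.*

*(b) $\Pr(|T-\mu(t)|>R)\le2de^{-L}$.*

*(c) For $z\sim P_\phi^m$, with probability at least $1-5N^2e^{-L}$ no record is clipped and*
$$|S(z;t)-(\mu(\phi)-\mu(t))|\le C_0L^2\rho.$$

*Proof.* By (1), $\mathbb Ee^{\lambda v\cdot W}\le e^{\kappa\lambda^2/2}$ for $|\lambda|\le1$. Markov's inequality with $\lambda=1$ gives (a). Applying (a) to the $2d$ signed coordinate directions gives $|W|\le\sqrt d(L+\kappa/2)$ except with probability $2de^{-L}$. This implies (b).

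For (c), use Chernoff's bound with $\lambda=\sqrt{L/m}$ in each of these directions. The mean of $m$ copies of $W$ then has norm at most $2\kappa\sqrt{dL/m}$, except with probability $2de^{-L}$.

If $\delta=0$, then $|\xi|/\nu$ is Gamma$(d)$, so $\Pr(|\xi|>2\nu(d+L))\le2^de^{-d-L}\le e^{-L}$. If $\delta>0$, Gaussian concentration gives $\Pr(|\xi|>\nu(\sqrt d+\sqrt{2L}))\le e^{-L}$. Both thresholds are at most $CL^2\rho$. The total failure probability is at most $(2dm+2d+1)e^{-L}\le5N^2e^{-L}$. ∎

The constant $C_0$ does not depend on $C_1$ or $c_1$. We set $C_1=\max(1,\kappa C_0)$.

**Lemma 2.** *Let $\theta,\theta+u\in\mathbb B$ and $M\in\{m,N\}$. On records from $P_\theta$, the law of $\mathrm{Thin}_M(u)$ is within $(M+1)e^{-L}$ of $P_{\theta+u}^M$ in TV.*

*Proof.* Let $\omega=\exp(u\cdot(T-\bar\mu)-\gamma)$. We have $|u|\le2r$, $|\mu(\theta+u)-\bar\mu|\le\kappa r$, and $\gamma/(2r)-\kappa r\ge L+\kappa/2$. Lemma 1(a) therefore gives $P_{\theta+u}(\omega>1)\le e^{-L}$. Next,
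$$p_\theta\min(1,\omega)=(\mathbb E_\theta\omega)\,p_{\theta+u}\min(1,1/\omega).$$
So the density of a kept record is at least $p_{\theta+u}$ on $\{\omega\le1\}$, and its law is within $e^{-L}$ of $P_{\theta+u}$.

By Jensen's inequality, $\mathbb E_\theta\omega\ge e^{-\gamma-2\kappa r^2}$. A record is thus kept with probability at least $1-\gamma-2\kappa r^2-e^{-L}\ge1-2\gamma$. The block size $M'$ satisfies $M\le(1-3\gamma)M'$. By Hoeffding's inequality and (7), fewer than $M$ records are kept with probability at most $e^{-2\gamma^2M'}\le e^{-L}$. Given the decisions, the kept records are i.i.d., and the lemma follows. ∎

### B.2 Contraction

Let $\mathcal P$ be the transition operator on $\mathbb B$ of the chain in Step 4:
$$\mathcal Pf(\phi)=\mathbb Ef\big(\Pi(\phi-\eta S(z;\bar\theta))\big),\qquad z\sim P_\phi^m.$$
The drift of this chain contracts. The difficulty is that the law of the sampling noise also changes with $\phi$. The next lemma uses the privacy noise to control this effect without losing a factor of $\sqrt d$.

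For $\phi\in\mathbb B$ and $z\sim P^m_\phi$, define
$$g_i=\operatorname{clip}_R(T(z_i)-\bar\mu),\qquad\Gamma=\frac1m\sum_ig_ig_i^\top,$$
$$y=\phi-\frac\eta m\sum_ig_i,\qquad y_i=y+\frac\eta mg_i.$$
Note that $y_i$ does not depend on $z_i$.

**Lemma 3.** *Let $F$ be bounded and 1-Lipschitz on $\mathbb R^d$, and let $H(x)=\mathbb EF(x-\eta\xi)$. Then*
$$H(y_i)-H(y)=\frac\eta m\big(g_i\cdot\nabla H(y)+\zeta_i\big),\qquad\text{where}\quad\frac1m\sum_i\zeta_i^2\le\epsilon_0^2\|\Gamma\|.$$
*If $c_1$ is small enough, then $\mathbb E\|\Gamma\|\le5\kappa^2$.*

*Proof.* The gradient of $F$ exists almost everywhere, and $H$ is continuously differentiable with $\nabla H(x)=\mathbb E\nabla F(x-\eta\xi)$. Let $q$ be the density of $\xi$, and let $\ell_a(\xi)=q(\xi+a)/q(\xi)$. A change of variables gives
$$\nabla H(y+\eta a)=\mathbb E_\xi\big[\nabla F(y-\eta\xi)\,\ell_a(\xi)\big].$$

If $|a|\le R/m$, then $|a|/\nu\le\epsilon_0/2$. For $\delta=0$ we have $|\ell_a-1|\le e^{\epsilon_0/2}-1$. For $\delta>0$ we have $\mathbb E(\ell_a-1)^2=e^{|a|^2/\nu^2}-1$. In both cases $\mathbb E(\ell_a-1)^2\le\epsilon_0^2$.

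Integrating $\nabla H$ from $y$ to $y_i$ gives the stated identity, with
$$\zeta_i=\int_0^1\mathbb E_\xi\big[g_i\cdot\nabla F(y-\eta\xi)\,(\ell_{sg_i/m}(\xi)-1)\big]\,ds.$$
By Cauchy–Schwarz, $\zeta_i^2\le\epsilon_0^2\,\mathbb E_\xi(g_i\cdot\nabla F(y-\eta\xi))^2$. The vector $\nabla F(y-\eta\xi)$ is the same for all $i$ and has norm at most one. Averaging over $i$ proves the first bound.

For independent positive semidefinite $d\times d$ matrices $X_i$ of norm at most $A$, the matrix Chernoff bound states that $\mathbb E\|\sum X_i\|\le(e-1)\|\sum\mathbb EX_i\|+A\log d$ (Tropp, 2015, Theorem 5.1.1). Clipping multiplies a vector by a scalar in $[0,1]$, so $\|\mathbb E\Gamma\|\le\kappa+\kappa^2r^2\le2\kappa^2$. By (7), $R^2\log d/m\le9\kappa^4c_1^2$, which is at most one for small $c_1$. ∎

**Lemma 4.** *If $c_1$ is small enough, the following hold for functions $f$ on $\mathbb B$.*

*(a) $\operatorname{Lip}(\mathcal Pf)\le\big(1-\frac1{2\kappa^2}\big)\operatorname{Lip}(f)$.*

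*(b) If $f$ is measurable and $0\le f\le1$, then $\operatorname{Lip}(\mathcal Pf)\le2\kappa m$.*

*Proof.* Put $F=f\circ\Pi$ and $H(x)=\mathbb EF(x-\eta\xi)$, so that $\mathcal Pf(\phi)=\mathbb E_\phi H(y)$. Let $W_i=T(z_i)-\mu(\phi)$. In both parts $H$ and $\nabla H$ are bounded and continuous, so we may differentiate under the integral. For a unit vector $v$,
$$\partial_v\mathcal Pf(\phi)=\mathbb E[v\cdot\nabla H(y)]+\sum_i\mathbb E[(v\cdot W_i)H(y)].\tag{8}$$

(a) Assume $\operatorname{Lip}(f)=1$. Then $F$ is 1-Lipschitz and $|\nabla H|\le1$. By independence, $\mathbb E[(v\cdot W_i)H(y_i)]=0$. Subtract these terms from (8) and apply Lemma 3. With $V=\frac1m\sum_i(v\cdot W_i)g_i$, we get
$$\partial_v\mathcal Pf(\phi)=\mathbb E\big[(v-\eta V)\cdot\nabla H(y)\big]-\frac\eta m\sum_i\mathbb E[(v\cdot W_i)\zeta_i].$$
We use four estimates.

1. By (1), $|v-\eta\Sigma(\phi)v|\le1-\kappa^{-2}$.
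2. By independence and (7), $\mathbb E|V-\mathbb EV|\le R\sqrt{\kappa/m}\le Cc_1$.
3. We have $\Sigma(\phi)v-\mathbb EV=\mathbb E[(v\cdot W_1)(T(z_1)-\bar\mu-g_1)]$. Its inner product with a unit vector $v'$ is at most
$$\mathbb E\big[|v\cdot W_1|\;|v'\cdot(T(z_1)-\bar\mu)|\;\mathbf 1\{|T(z_1)-\bar\mu|>R\}\big].$$
By Hölder's inequality and Lemma 1(a,b), this is at most $C(2de^{-L})^{1/2}\le Cc_1$.
4. By Cauchy–Schwarz and Lemma 3, the term involving the $\zeta_i$ is at most $\eta\sqrt\kappa\cdot\epsilon_0\sqrt5\,\kappa\le1/(4\kappa^2)$ in absolute value.

Hence $|\partial_v\mathcal Pf|\le1-3/(4\kappa^2)+Cc_1$. Choose $c_1$ with $Cc_1\le1/(4\kappa^2)$. Since $\mathbb B$ is convex, (a) follows.

(b) Both noise densities satisfy $\int|\partial_vq|\le1/\nu$, so $|\nabla H|\le1/(\eta\nu)\le\kappa m$. The sum in (8) is at most $\mathbb E|\sum_iv\cdot W_i|\le\sqrt{\kappa m}$ in absolute value. ∎

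### B.3 Proof of Theorem 1

*The anchor.* Let $\hat\mu=\mu(\theta_0)+S(x_{1:m};\theta_0)$. Optimality of $\bar\theta$ gives $(\hat\mu-\bar\mu)\cdot(\theta-\bar\theta)\le0$. Therefore
$$\kappa^{-1}|\bar\theta-\theta|^2\le(\bar\mu-\mu(\theta))\cdot(\bar\theta-\theta)\le(\hat\mu-\mu(\theta))\cdot(\bar\theta-\theta).$$
Since $|\mu(\theta)-\mu(\theta_0)|\le\kappa^2\sqrt d$, Lemma 1(c) applies. It gives $|\bar\theta-\theta|\le\kappa C_0L^2\rho\le r$, except with probability $5N^2e^{-L}$.

From now on fix an anchor with $\theta\in\mathbb B$. The rest of the proof uses only that the anchor is independent of the remaining records and that (1) holds within distance 2 of it.

*The projection is rarely active.* Let $\phi\in\mathbb B$ and $z\sim P_\phi^m$. Write $\mu(\phi)-\bar\mu=\bar\Sigma(\phi-\bar\theta)$, where $\bar\Sigma$ is the average of $\Sigma$ along the segment from $\bar\theta$ to $\phi$. On the event of Lemma 1(c),
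$$|\phi-\eta S(z;\bar\theta)-\bar\theta|\le(1-\kappa^{-2})r+\kappa^{-1}C_0L^2\rho\le r.\tag{9}$$

*Coupling.* Let $u_k$ be the shift after $k$ rounds of Step 2. Let $\phi_k$ be the chain with operator $\mathcal P$ started at $\phi_0=\theta$.

Suppose $\theta+u_k=\phi_k$. By Lemma 2, the next batches can be coupled to agree except with probability $(m+1)e^{-L}$. Use the same noise in both updates. By (9), $\theta+u_{k+1}=\phi_{k+1}$ except with further probability $5N^2e^{-L}$.

Apply Lemma 2 once more in Step 3. It follows that $(\theta+u,Y)$ is within $CKN^2e^{-L}$ in TV of $(\phi_K,\mathcal A(z))$, where $z\sim P_{\phi_K}^N$.

*Mixing.* For an event $E$, let $f(\phi)=\Pr[(\phi,\mathcal A(z))\in E]$ with $z\sim P_\phi^N$. The pair $(\phi_K,\mathcal A(z))$ falls in $E$ with probability $\mathcal P^Kf(\theta)$, whereas $Q_{\bar\theta}(E)=\mathcal P^Kf(\bar\theta)$. Apply Lemma 4(b) once and Lemma 4(a) $K-1$ times:
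$$|\mathcal P^Kf(\theta)-\mathcal P^Kf(\bar\theta)|\le2\kappa m\Big(1-\frac1{2\kappa^2}\Big)^{K-1}r\le2\kappa Ne^{-L}.$$
Since $N^2\le e^{L/5}$ and $K\le CL$, each error term above is at most $Ce^{-L/2}$. ∎

### B.4 Proof of Corollaries 1 and 2

Given the anchor, the replicates are i.i.d. from $Q_{\bar\theta}$ and independent of $(u,Y)$. By Theorem 1, replacing $(\theta+u,Y)$ by one more draw from $Q_{\bar\theta}$ changes any probability by at most $Ce^{-L/2}$.

After this replacement, $\hat\tau-\tau=Y-w\cdot(\theta+u)$ is exchangeable with $e^{*1},\dots,e^{*B}$. It lies below $e^*_{(j)}$ with probability at most $j/(B+1)$, with equality when there are no atoms. The upper tail is symmetric. This proves Corollary 1(a).

For Corollary 1(b), suppose $|\bar\theta-\theta|\le r$. Then every $\phi^{*b}$ is within $2r$ of $\theta$. The length exceeds $2\lambda$ only if at least $j\ge B\alpha/2$ errors exceed $\lambda$, or at least $j$ fall below $-\lambda$. Hoeffding's inequality bounds each probability by $e^{-2B(\alpha/2-\beta)^2}$.

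For Corollary 2, the coverage event is $\{w\cdot(\theta+u)\in\mathcal C(Y)\}$, and translation does not change size. The same replacement proves both claims. ∎

## C Proof for Exponential Families

*Proof of Theorem 2.* Here $m\asymp N/L^2$ and $dL^6/m\to0$. With constants that may also depend on $a$ and $\epsilon$,
$$\rho_m\le CL\sqrt{d/N},\qquad r\le CL^3\sqrt{d/N},\qquad\nu^2\le CdL^3/m^2\le C/m.$$
Thus $rL\to0$, condition (2) eventually holds, and $n/N\to1$. The Laplace noise in (6) removes atoms, so Corollary 1(a) gives the coverage claim.

For the length, fix an anchor within $r$ of $\theta$. By Lemma 1(a), clipping in (6) occurs in a given replicate with probability at most $2Ne^{-L}$. The Laplace term is $o_P(N^{-1/2})$. Hence
$$e^*=\frac1N\sum_iv\cdot\big(T(z_i)-\mu(\phi^*)\big)+J(\phi^*)+o_P(N^{-1/2}),\tag{10}$$
where $J(\phi)=v\cdot(\mu(\phi)-\bar\mu)-w\cdot(\phi-\bar\theta)$.

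The mean of $J(\phi^*)$ may be much larger than $N^{-1/2}$, but it does not affect the length. We show that its variance is negligible.

The derivative of $\Sigma$ is the third central moment tensor of $T$. Lemma 1(a) and Hölder's inequality therefore give $\|\Sigma(\phi)-\Sigma(\bar\theta)\|\le Cr$ on $\mathbb B$. Since $\nabla J(\phi)=(\Sigma(\phi)-\Sigma(\bar\theta))v$, we get $\operatorname{Lip}(J)\le Cr$.

Let $f$ be 1-Lipschitz, with $F$ and $H$ as in Lemma 4. The Gaussian Poincaré inequality, the Efron–Stein inequality and Lemma 3 bound the variance of $f$ after one step of the chain:
$$\operatorname{Var}F(y-\eta\xi)\le\eta^2\nu^2+\sum_i\mathbb E\big(H(y)-H(y_i)\big)^2\le\nu^2+\frac{2(1+\epsilon_0^2)}m\,\mathbb E\|\Gamma\|\le\frac Cm.$$
Along the chain $\phi_0=\bar\theta,\dots,\phi_K=\phi^*$, the sequence $\mathcal P^{K-k}J(\phi_k)$ is a martingale. Summing the variances of its increments and using Lemma 4(a),
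$$\operatorname{Var}J(\phi^*)\le\frac{Cr^2}m\sum_{i\ge0}\Big(1-\frac1{2\kappa^2}\Big)^{2i}\le\frac{CL^8d}{N^2}=o(1/N).$$

Put $\sigma^2=w^\top\Sigma(\theta)^{-1}w\in[1/\kappa,\kappa]$. Given $\phi^*$, the summands in (10) are i.i.d. and centered, with bounded third absolute moments and variance $v^\top\Sigma(\phi^*)v=\sigma^2+O(r)$. By the Berry–Esseen theorem,
$$\sqrt N\big(e^*-\mathbb EJ(\phi^*)\big)/\sigma\rightsquigarrow\mathcal N(0,1),$$
uniformly in $\theta$, $w$ and the anchor. As $B\to\infty$, the two order statistics in (4), standardized in the same way, converge in probability to $\pm z_{\alpha/2}$. ∎

## D Proofs for Smooth Models and Regression

*Proof of Theorem 3.* Fix the anchor, and put $T=\nabla\log p_{\bar\theta}$ and $\tilde\Psi(t)=\log\mathbb E_{\bar\theta}e^{t\cdot T}$. The envelope condition gives $\mathbb E_{\bar\theta}T=0$. It also bounds the derivatives of $\tilde\Psi$ up to third order for $|t|\le s/2$, uniformly in the anchor.

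The Hessian of $\tilde\Psi$ at zero is the Fisher information. The Hessian is therefore bounded above and below on a ball whose radius does not depend on the anchor. A fixed rescaling makes this radius greater than 2, as claimed in Section 5.

For small $t$, we have
$$\log\frac{p_{\bar\theta+t}}{p_{\bar\theta}}=t\cdot T+O(G|t|^2),\qquad\log\frac{\tilde p_{\bar\theta+t}}{p_{\bar\theta}}=t\cdot T-\tilde\Psi(t),$$
with $0\le\tilde\Psi(t)\le C|t|^2$. Both logarithms are at most $|t|G$. Consequently
$$\int\big(\sqrt{p_{\bar\theta+t}}-\sqrt{\tilde p_{\bar\theta+t}}\big)^2\le C|t|^4\,\mathbb E_{\bar\theta}\big[(1+G)^2e^{|t|G}\big]\le C|t|^4.$$
So for $\phi\in\mathbb B$, the Hellinger and TV distances between $P_\phi$ and $\tilde P_\phi$ are at most $Cr^2$.

It follows that every $\epsilon$-DP algorithm $\mathcal M$ on $n'\le n$ records satisfies
$$\mathrm{TV}\big(\mathcal M(P_\phi^{n'}),\mathcal M(\tilde P_\phi^{n'})\big)\le Cr^2\min(\sqrt n,\,n\epsilon).\tag{11}$$
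The bound with $\sqrt n$ is subadditivity of squared Hellinger distance. For the other bound, couple the samples so that on average at most $Cnr^2$ records differ. Each differing record changes the output law by at most $e^\epsilon-1\le2\epsilon$ in TV.

By the proof of Claim 1, the procedure is $\epsilon$-DP, and so is the map from the remaining records to $(u,Y)$ given the anchor. When $\theta\in\mathbb B$, we proceed in three steps:

1. Use (11) to replace the law $P_\theta$ of those records by $\tilde P_\theta$.
2. Apply (5) in the tangent family.
3. Use (11) for $\mathcal A$ at each $\phi^*$ to replace $\tilde P_{\phi^*}$ by $P_{\phi^*}$.

The event $\theta\notin\mathbb B$ contributes at most $\beta$. The argument of Appendix B.4 is unchanged. ∎

*Proof of Theorem 4.* Suppose the grid has $k$ points. Each receives probability at least $\Delta/k$. The rounded law is therefore a multinomial $P_\theta$ whose natural parameter lies in the box $\Theta=\{\theta:|\theta_i|\le\log(k/\Delta)\text{ for all }i\}$. This family is $\kappa$-regular, with $\kappa$ depending only on $\Delta$ and $p$.

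Let $C_\Delta$ bound the constants of Theorem 1 and the first two derivatives of $\phi\mapsto\mathbb E_\phi\psi$. For each fixed $\Delta$ we have $r=O(L^4s_N)$, so $r^2/s_N\to0$. By a diagonal argument, there is a sequence $\Delta=\Delta_N\to0$, independent of $P$ and $\mathcal A$, along which (2) holds eventually, the total number of records is $(1+o(1))N$, and
$$C_\Delta e^{-L/2}\to0,\qquad C_\Delta r\to0,\qquad C_\Delta^2r^2=O(\sqrt\Delta\,s_N),\qquad s_N/\sqrt\Delta\to0.$$

Rounding acts on each record separately, and the correction uses its own block of records. Claim 1 therefore gives privacy.

From the definition of $\hat\tau$,
$$\hat\tau-\tau(P)=Y-\tau(\theta+u)+U+E_1+E_2,$$
where
$$E_1=[\tau(\theta+u)-\tau(\theta)]-[\tau(\bar\theta+u)-\tau(\bar\theta)],$$
$$E_2=[\tau(\theta)-\tau(P)]-[f(\hat M+\hat M')-f(\hat M)].$$

Because $\psi$ is Lipschitz, $|\psi'|=O(\Delta)$ uniformly on the cube. Also $\mathbb E_\theta\psi=\mathbb E_P\psi+\mathbb E_P\psi'$. The two Laplace releases satisfy
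$$\hat M-\mathbb E_P\psi=O_P(s_N/\sqrt\Delta),\qquad\hat M'-\mathbb E_P\psi'=O_P(\sqrt\Delta\,s_N).$$
By Theorem 1, $|\bar\theta-\theta|\le r$ and $|u|\le2r$ with probability tending to one. So, with probability tending to one, all arguments of $f$ lie in a fixed ball on which $f$ has two bounded derivatives.

The term $E_1$ is a mixed second difference, so $E_1=O_P(C_\Delta^2r^2)$. For $E_2$, consider the map $(x,x')\mapsto f(x+x')-f(x)$. Its derivative in $x$ is $O(|x'|)$, and its derivative in $x'$ is $O(1)$. Hence $E_1+E_2=O_P(\sqrt\Delta\,s_N)$.

The variable $U$ is independent of all other terms. Deleting $E_1+E_2$ therefore changes the joint law of the anchor and the error by at most
$$\mathbb E\min\Big\{1,\frac{|E_1+E_2|}{2\Delta^{1/4}s_N}\Big\}\to0$$
in TV. By Theorem 1, the remaining error $Y-\tau(\theta+u)+U$ can be replaced by one more copy of $e^*$ at vanishing TV cost. This copy has no atoms, so the rank argument of Appendix B.4 gives coverage tending to $1-\alpha$.

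Finally, $P_\theta$ is within $O(\Delta)$ of $P$ in Wasserstein distance. When $\theta\in\mathbb B$, every $P_{\phi^{*b}}$ is within $O(C_\Delta r)$ of $P_\theta$ in TV. Since the cube is bounded, the last assertion follows. ∎

## E Proof of Proposition 1

Let $Z$ be the sum of a $\mathcal N(0,1/N)$ variable and the Laplace noise in the first coordinate. Uniformly over bounded parameters, no record is clamped with probability tending to one.

At $\theta=(0,0)$, the indicator in $\mathcal A$ equals one with probability tending to one. At $\theta'=(h,2h)$, it equals zero with probability tending to one. In both cases the law of $\mathcal A$ is within $o(1)$ in TV of the law of $h+Z$. The laws of the $M$ extra records differ by $O(h\sqrt M)=O((M/N)^{1/4})=o(1)$.

Under $\theta'$, the interval therefore contains each of $0$ and $h$ with probability at least $1-\alpha-o(1)$. It contains both with probability at least $1-2\alpha-o(1)$, which proves the first claim.

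For Algorithm 1, condition on the state before the last step of a simulated chain. By Lemma 1(c) and (9), that step involves neither clipping nor projection, except with probability $o(1)$. Without them, the second coordinate of the new state contains an independent $\mathcal N(0,\eta^2/m)$ summand. Since $m\le M$,
$$\Pr(|\phi^*_2|\le2h\mid\bar\theta)\le Ch\sqrt m+o(1)\to0.$$
When $|\phi_2^*|>2h$, the indicator in $\mathcal A$ vanishes with probability tending to one. Thus $\sqrt N e^*\rightsquigarrow\mathcal N(0,1)$ uniformly in the anchor, and the claim about the length follows as $B\to\infty$. ∎
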